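# The Landmark Complexity of Denoising via Nyström Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many Nyström landmarks are needed to approximate the optimal denoiser, uniformly in the resolution of the signal. The signal has an arbitrary distribution in a ball of radius $B$ and is observed in unit white noise. The kernel is Gaussian. We determine, up to a factor $\log^3B$, the exponent at which the worst-case excess risk decays with the number $m$ of landmarks. Landmarks in the span of the clean signals attain $m^{-c_0/(B^2\log^3(2B))}$, while no choice of landmarks and bandwidths improves on $m^{-C/B^2}$ for large $B$. Below an absolute threshold on $B$, the exact order is $1/m$. The upper bounds give resolution-free learning rates without a source condition. Uniform subsampling of the noisy inputs admits no such rate.

## 1. Introduction

In supervised denoising, one learns from examples a map that takes a corrupted signal to the clean one. The basic model is
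$$x=y+\varepsilon,\qquad y\sim\pi,\quad \varepsilon\sim N(0,I_D),\quad |y|\le B,$$
with $y$ and $\varepsilon$ independent. We call $B^2$ the signal-to-noise ratio. When a function observed in white noise is discretized more finely, $D$ grows and $B$ stays fixed. An operator learning method for this problem should therefore have guarantees that do not involve $D$.

Nyström methods fit an expansion $\sum_{j\le m}b_jk(\cdot,\tilde x_j)$ with a small number of landmarks $\tilde x_j$. Rudi et al. [17] proved optimal rates for scalar outputs under Hölder source conditions. Gupta, Silmana and Sivananthan [11] studied vector outputs and general source conditions, and applied the method with the kernel $k(x,t)=e^{-\gamma|x-t|^2}$ to audio and image denoising. They subsample the landmarks from the noisy inputs and take the coefficients from the span $\widetilde Y$ of the clean outputs.

In denoising, inputs and outputs lie in the same space, so the landmarks can also be taken from $\widetilde Y$. This raises the question of how many well-placed landmarks are needed. Writing $f_\pi(x)=\mathbb E[y\mid x]$, we study
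$$\mathcal E_m(B)=\sup_{D,\pi}\ \inf_{\gamma,\ \tilde x_j,\ b_j}\ \mathbb E\Big|f_\pi(x)-\sum_{j=1}^m b_je^{-\gamma|x-\tilde x_j|^2}\Big|^2 .$$

The closest earlier work concerns approximation of $f_\pi$, or equivalently of the score $f_\pi(x)-x$. Alghamdi and Calmon [1] proved superpolynomial convergence in the degree of polynomial approximations, for a class of scalar priors. Gatmiry, Kelner and Lee [8] used piecewise polynomials whose degree is polynomial in the radius and in $\log(1/\epsilon)$. This gives quasi-polynomially many coefficients at accuracy $\epsilon$. Cole and Lu [3] obtained dimension-independent exponents for deep networks under a Barron condition on the log-density. Liu, Yang and Zhu [12] treated shallow networks through local Sobolev bounds.

On the negative side, Ghorbani et al. [9] showed that polynomially many isotropic random features capture only bounded polynomial degree. Wang [18] proved related barriers for denoising. He also showed that principal components remove the ambient dimension when the signals lie in a subspace of fixed dimension. Our upper bounds assume neither a density nor a low-dimensional support, and our main lower bound allows landmarks chosen with full knowledge of $\pi$.

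**Main Contributions.** Throughout, $c_0$ and $C$ denote positive absolute constants that may change between occurrences. The constants $c_B$ and $C_B$ depend only on $B$.

(i) We determine the exponent up to logarithms (Theorems 3.6 and 4.1). For all $B\ge4$ and $m\ge1$,
$$e^{-CB^2}\,m^{-C/B^2}\ \le\ \mathcal E_m(B)\ \le\ CB^2\,m^{-c_0/(B^2\log^3(2B))}.$$
Thus, as $\epsilon\to0$, the number of landmarks needed for excess risk $\epsilon$ lies between $\epsilon^{-c_0B^2}$ and $\epsilon^{-CB^2\log^3(2B)}$.

(ii) We show that $\mathcal E_m(B)$ has exact order $1/m$ for $0<B\le2^{-9}$. By (i), this Monte Carlo rate fails for large $B$.

(iii) We deduce resolution-free learning rates for Nyström least squares with landmarks in $\widetilde Y$ (Corollary 3.7). For uniform subsampling, no number of landmarks polynomial in $D$ gives vanishing error (Proposition 2).

The upper bound is modelled on Mansour's theorem [13] that a DNF formula of width $w$ is approximated by $w^{O(w\log(1/\epsilon))}$ Fourier characters. As in that proof, a random restriction controls the $\ell^1$ mass at low degree. The Boolean proof also uses exponential decay of the spectrum in the degree. This fails here, already for $\tanh$, because denoisers have complex poles. We therefore split $f_\pi$ into many pieces, each smooth around its own frequency, and use a regret bound to show that their truncation errors do not accumulate.

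Section 2 gives the background and the algorithm. Section 3 proves the upper bounds, and Section 4 proves the lower bounds.

## 2. Denoising and Nyström Approximations: Background and Proposed Algorithm

Let $\mu_y=N(y,I_D)$ and $\mu=\mu_0$, and write $\|\cdot\|_p$ for the norm of $L^p(\mu)$. All priors $\pi$ are supported in $\{|y|\le B\}$. Put
$$\ell_y(x)=e^{\langle x,y\rangle-|y|^2/2},\qquad M(x)=\int\ell_y(x)\,\pi(dy),\qquad \pi_x(dy)=\frac{\ell_y(x)}{M(x)}\,\pi(dy).$$
The input distribution is $\rho_X=M\mu$, and the posterior is $\pi_x$. The regression function is
$$f_\pi(x)=\int y\,\pi_x(dy)=\nabla\log M(x).$$
The excess risk of $g$ is $\|g-f_\pi\|^2_{L^2(\rho_X)}$. Cauchy–Schwarz gives $\|g\|_{L^2(\mu_y)}\le e^{|y|^2/4}\|g\|_4$, so
$$\|g\|_{L^2(\rho_X)}\le\|g\|_*:=\sup_{|y|\le B}\|g\|_{L^2(\mu_y)}\le e^{B^2/4}\|g\|_4. \tag{2.1}$$

Let $\Pi_j$ be the projection onto the Hermite polynomials of degree $j$. It is bounded on $L^4(\mu)$. The number operator $\mathsf N=\sum_j j\Pi_j$ has quadratic form $\int|\nabla g|^2d\mu$, and Mehler's formula reads
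$$P_tg(x):=\int g\big(tx+\sqrt{1-t^2}\,v\big)\,\mu(dv)=\sum_jt^j\,\Pi_jg(x),\qquad 0<t<1.$$

### 2.1. Construction of the atomic space

Extend $\langle\cdot,\cdot\rangle$ bilinearly. For $z\in\mathbb C^D$ define
$$e_z(x)=e^{\langle z,x\rangle-2|\Re z|^2},\qquad U_zg(x)=e_z(x)\,g(x-4\Re z).$$
Since $|e_z|^4\mu=\mu_{4\Re z}$, the map $U_z$ is an isometry of $L^4(\mu)$. Direct computation gives $U_ze_{z'}=e^{-4i\langle\Im z',\Re z\rangle}e_{z+z'}$.

Let $\|\cdot\|_{\mathcal A}$ be the gauge of the $L^4(\mu)$-closed convex hull of
$$\{h\,e_z/(1+|z|)^4:\ z\in\mathbb C^D,\ |h|\le1\}.$$
Here $h$ is a complex scalar or vector, according to the values of the function. This is a Gaussian variant of the norms of Barron [2] and Feichtinger [6]. It satisfies Minkowski's integral inequality. For a bounded operator on $L^4(\mu)$, an $\mathcal A$-bound need only be checked on the functions $e_z$. In particular,
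$$\|U_zg\|_{\mathcal A}\le(1+|z|)^4\|g\|_{\mathcal A}. \tag{2.2}$$

**Lemma 2.1.** *For every $j\ge0$, $\|\Pi_jg\|_{\mathcal A}\le44^j\|g\|_{\mathcal A}$.*

*Proof.* Write $e_z=\kappa_zE_z$ with $E_z(x)=e^{\langle z,x\rangle-\langle z,z\rangle/2}$. Then $e^{-3|z|^2/2}\le|\kappa_z|\le e^{-|z|^2/2}$ and $E_{tz}=\sum_jt^j\Pi_jE_z$. The cases $j=0$ and $z=0$ are immediate. Otherwise, Cauchy's formula on the circle $|t|=\sqrt j/|z|$ gives
$$\|\Pi_je_z\|_{\mathcal A}\le e^{-|z|^2/2}\Big(\frac{|z|^2}{j}\Big)^{j/2}e^{3j/2}(1+\sqrt j)^4\le(16e)^j.\qquad\square$$

### 2.2. Nyström method with landmarks in the output span

For landmarks $\widetilde X=\{\tilde x_1,\dots,\tilde x_m\}$ and bandwidth $\gamma$, let $\widetilde{\mathcal G}_m$ be the space of expansions $\sum_jb_jk(\cdot,\tilde x_j)$ with $b_j\in\mathbb R^D$. The next lemma combines Maurey's sampling argument [16] with the flat limit of Gaussian kernels [5].

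**Lemma 2.2.** *Let $V\subseteq\mathbb R^D$ be a subspace. Let $g:V\to V+iV$ satisfy $\|g\|_{\mathcal A}\le A$, with the norm computed in $V$, and extend $g$ to $\mathbb R^D$ by orthogonal projection. Then there are $m$ landmarks in $V$ such that, for all sufficiently small $\gamma$, some $\tilde g\in\widetilde{\mathcal G}_m$ satisfies*
$$\|\Re g-\tilde g\|_4\le CA/\sqrt m .$$

*Proof.* Say that a polynomial has cost at most $m$ if it equals $\sum_ip_i(\langle\theta_i,x\rangle)$, where $\theta_i\in V$, the $p_i$ are univariate with coefficients in $V$, and $\sum_i(1+\deg p_i)\le m$. The function
$$e^{-\gamma|x|^2}\,p_i\Big(\frac{e^{2\gamma\langle\theta_i,x\rangle}-1}{2\gamma}\Big)$$
is an expansion with landmarks $l\theta_i$, $0\le l\le\deg p_i$. By dominated convergence it tends to $p_i(\langle\theta_i,x\rangle)$ in $L^4(\mu)$ as $\gamma\to0$. It therefore suffices to approximate $\Re g$ by a polynomial of cost at most $m$.

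A polynomial of degree $r$ in two real linear forms has cost at most $(r+1)^2$. Indeed, for each $l\le r$, the $l$-th powers of $r+1$ pairwise non-proportional binary linear forms span the binary forms of degree $l$.

Expand $e_z=\sum_lq_l$ with $q_l=e^{-2|\Re z|^2}\langle z,x\rangle^l/l!$. Gaussian moments give $\|q_l\|_4\le(C|z|/\sqrt l)^l$. Hence there is an integer $r\le C(1+|z|)^2$ with $\|q_l\|_4\le2^{-l}$ for $l>r$. Let $\mathbb P(J=j)=2^{-j}$ for $j\ge1$. The random polynomial $\sum_{l\le r}q_l+2^Jq_{r+J}$ has mean $e_z$ and $L^4$ norm at most $3$. Moreover, $\mathbb E(r+J+1)^2\le C_1(1+|z|)^4$ for an absolute constant $C_1$.

By density, we may assume $g=\sum_ih_ie_{z_i}$ is a finite sum with $\sum_i|h_i|(1+|z_i|)^4\le A$. Put $S=\sum_i|h_i|\le A$. Choose $i$ with probability $|h_i|/S$, multiply the random polynomial for $z_i$ by $Sh_i/|h_i|$, and take the real part. The result has mean $\Re g$, norm at most $3S$, and expected cost at most $C_1A/S$.

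Average $N=\lfloor mS/(3C_1A)\rfloor$ independent copies. The expected cost is at most $m/3$. Hilbert-valued $L^4$ has type 2 with an absolute constant, so the expected error is at most $CS/\sqrt N\le CA/\sqrt m$. Markov's inequality gives a realization with the required cost and error. If $N=0$, the zero polynomial suffices, since $\|g\|_4\le S\le3C_1A/m$. $\square$

**Lemma 2.3.** *If $\widehat\pi$ is the empirical distribution of $n$ independent clean signals, then $\mathbb E\|f_{\widehat\pi}-f_\pi\|_4^4\le C_B/n^2$.*

*Proof.* With $\widehat M=\frac1n\sum_i\ell_{y_i}$,
$$f_{\widehat\pi}-f_\pi=\widehat M^{-1}\cdot\frac1n\sum_i\ell_{y_i}\,(y_i-f_\pi).$$
For fixed $x$ the summands are independent and centered. By the Marcinkiewicz–Zygmund inequality, their average has eighth moment at most $CB^8n^{-4}\int\ell_y(x)^8\pi(dy)$. By convexity, $\widehat M^{-8}\le\frac1n\sum_i\ell_{y_i}^{-8}$. Since $\int\ell_y^{\pm8}d\mu\le C_B$, Cauchy–Schwarz finishes the proof. $\square$

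The proposed algorithm uses two independent samples of $n$ pairs each.

1. From the clean outputs of the first sample, form $\widehat\pi$ and their span $\widetilde Y$. Choose $\gamma$ and $\widetilde X\subset\widetilde Y$ to minimize, within $1/n$, the squared $\|\cdot\|_*$-distance from $f_{\widehat\pi}$ to $\widetilde{\mathcal G}_m$. Restricting to rational bandwidths and rational combinations of the outputs makes this choice measurable.
2. On the second sample, compute $\mathbf b=(K_{n,m}^\top K_{n,m})^+K_{n,m}^\top\mathbf y$, where $K_{n,m}=(k(x_i,\tilde x_j))$. Put $\widehat g=\sum_jb_jk(\cdot,\tilde x_j)$.
3. Let $\widehat f_m(x)$ be the projection of $\widehat g(x)$ onto the ball of radius $B$.

The following bound is a vector-valued form of a known leave-one-out argument [7, 14].

**Proposition 1.** *Conditionally on the first sample, every $g\in\widetilde{\mathcal G}_m$ satisfies*
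$$\mathbb E\|\widehat f_m-f_\pi\|^2_{L^2(\rho_X)}\le4\|g-f_\pi\|^2_{L^2(\rho_X)}+\frac{10B^2m}{n+1}.$$

*Proof.* Append an independent test input $x_{n+1}$. Let $H$ be the orthogonal projection onto the column space of $K_{n+1,m}$, and put $h=H_{n+1,n+1}$. Exchangeability gives $\mathbb Eh\le m/(n+1)$. The event $h>1/2$ therefore contributes at most $8B^2m/(n+1)$.

On $h\le1/2$ it suffices to bound the error of $\widehat g$. Appending the pair $(x_{n+1},\widehat g(x_{n+1}))$ does not change the fit, so
$$\widehat g(x_{n+1})=(1-h)^{-1}\sum_{i\le n}H_{n+1,i}\,y_i .$$
Given the inputs, its variance is at most $B^2h/(1-h)\le2B^2h$. Its squared bias is at most $4|((I-H)\mathbf f)_{n+1}|^2$, where $\mathbf f=(f_\pi(x_i))_{i\le n+1}$. By exchangeability, this has expectation
$$\frac4{n+1}\,\mathbb E|(I-H)\mathbf f|^2\le4\|g-f_\pi\|^2_{L^2(\rho_X)}.\qquad\square$$

## 3. CONVERGENCE ANALYSIS OF DENOISING VIA NYSTRÖM APPROXIMATION

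We first treat weak signals. We then state the working assumption and the lemmas needed for strong signals.

Let $|y|\le\eta\le2^{-8}$. Cauchy's formula gives
$$e^{\langle y,x\rangle}-1=\int_0^{2\pi}\frac{\eta}{e^{i\theta}-\eta}\exp\big(e^{i\theta}\langle y,x\rangle/\eta\big)\frac{d\theta}{2\pi}.$$
Consequently, for every $z\in\mathbb C^D$,
$$U_z\big[1-e^{\langle y,\cdot\rangle}\big]=\int_0^{2\pi}\kappa(z,y,\theta)\,e_{z+e^{i\theta}y/\eta}\,\frac{d\theta}{2\pi},\qquad|\kappa|\le\frac{e^2\eta}{1-\eta}\le7.5\,\eta. \tag{3.1}$$

The next proof is a Neumann series whose center moves after every step, in the spirit of the perceptron argument [15].

**Lemma 3.1.** *Let $\nu$ be a probability measure on the ball of radius $2^{-8}$, and let $h_\nu(x)=1/\int e^{\langle x,y\rangle}\nu(dy)$. Then $\|h_\nu\|_{\mathcal A}\le2$.*

*Proof.* Start from
$$h_\nu=1+\int\big(1-e^{\langle y,\cdot\rangle}\big)h_\nu\,\nu(dy).$$
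By (3.1) with $\eta=2^{-8}$, the integral is an average of terms $\kappa e_zh_\nu$ with $|z|\le1$. Put $v=4\Re z$, and let $\nu'(dy)\propto e^{\langle v,y\rangle}\nu(dy)$ be the tilted probability measure. Then
$$e_zh_\nu=h_\nu(v)\,U_zh_{\nu'},\qquad h_\nu(v)\le e^{1/64}.$$
The measure $\nu'$ has the same support as $\nu$, so the identity can be substituted into itself.

Note that $16\cdot7.5\cdot2^{-8}e^{1/64}<1/2$. By (2.2), after $T$ substitutions $h_\nu$ is the sum of a function of $\mathcal A$-norm at most $2$ and a remainder of $L^4$ norm at most $2^{-T}\sup_{\nu'}\|h_{\nu'}\|_4$. The supremum is finite, since Jensen's inequality gives $h_{\nu'}(x)\le\exp(-\langle x,\int y\,d\nu'\rangle)$. Let $T\to\infty$. $\square$

The following assumption is in force in Lemmas 3.2–3.5 only.

**Assumption 1.** The prior $\pi$ has finite support, and $B\ge1$.

Write $f=f_\pi$, fix an integer $L\ge1$, and set
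$$\eta=2^{-9},\qquad s=\eta/B,\qquad c=\sqrt{1-s^2},\qquad\Lambda=4B\sqrt L .$$
For $1\le T\le L$, let $\Omega_T$ be the set of paths $\omega=(y_t,\theta_t)_{t\le T}$ with $y_t\in\operatorname{supp}\pi$ and $\theta_t\in[0,2\pi]$. The measure $d\omega$ sums over the $y_t$ and averages over the $\theta_t$. Define
$$z_t=\sum_{j\le t}e^{i\theta_j}y_j/B,\qquad\zeta_\omega=z_{T-1}+sy_T,\qquad W_\omega(a)=\prod_{t=1}^T\pi_{ca+4s\Re z_{t-1}}(\{y_t\}).$$
Then $|\zeta_\omega|\le L$ and $0<W_\omega\le1$. Summing out the last step first shows that $\int_{\Omega_T}W_\omega(a)\,d\omega=1$ for every $a$.

Let $\varphi_t(a)$ be the logarithm of the $t$-th factor of $W_\omega(a)$. It is concave, and
$$\nabla\varphi_t(a)=c\big(y_t-f(ca+4s\Re z_{t-1})\big),\qquad|\nabla\varphi_t|\le2B. \tag{3.2}$$

**Lemma 3.2.** *There are vectors $\beta_\omega\in\mathbb C^D$, with $|\beta_\omega|\le2B\,64^{1-T}$ on $\Omega_T$, such that*
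$$f(ca+sb)=\sum_{T=1}^L\int_{\Omega_T}\beta_\omega\,W_\omega(a)\,e_{\zeta_\omega}(b)\,d\omega+\operatorname{Rem}(a,b),$$
*and $\sup_a\|\operatorname{Rem}(a,\cdot)\|_4\le B\,64^{-L}$.*

*Proof.* For any $x$ and $x_0$, Bayes' formula gives $\int e^{\langle x-x_0,y\rangle}(y-f(x))\,\pi_{x_0}(dy)=0$. Take $x=ca+sb$ and $x_0=ca+4s\Re z$, and multiply by $e_z(b)$. This yields
$$e_z(b)f(x)=\int\Big(y\,e^{2s^2|y|^2}e_{z+sy}(b)+f(x)\,U_z\big[1-e^{\langle sy,\cdot\rangle}\big](b)\Big)\pi_{ca+4s\Re z}(dy).$$
By (3.1), the second term is an average of terms $\kappa\,e_{z+e^{i\theta}y/B}(b)f(x)$. Here $|\kappa|\le1/64$, and $\kappa$ does not depend on $a$ or $b$.

Iterate $L$ times, starting from $z=0$. The first terms give the stated sum. The remainder is bounded in modulus by
$$B\,64^{-L}\int_{\Omega_L}W_\omega(a)\,|e_{z_L}(b)|\,d\omega .$$
Minkowski's inequality in $b$ completes the proof. $\square$

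Define the majorant
$$\overline W_\omega(a)=\sup_uW_\omega(a+u)\,e^{-\Lambda|u|}.$$
It satisfies $W_\omega\le\overline W_\omega\le1$, and $\log\overline W_\omega$ is $\Lambda$-Lipschitz. The next lemma shows that these majorants have bounded overlap. Its proof is the regret bound for online gradient descent [19].

**Lemma 3.3.** *For every $a$ and every $T\le L$, $\int_{\Omega_T}\overline W_\omega(a)\,d\omega\le5$.*

*Proof.* Fix $d>0$ and put $h=d/(2B\sqrt L)$. Define $a_0=a$, $g_t=\nabla\varphi_t(a_{t-1})$ and $a_t=a_{t-1}+hg_t$. By concavity,
$$\varphi_t(a')-\varphi_t(a_{t-1})\le\langle g_t,a'-a_{t-1}\rangle=\frac{|a'-a_{t-1}|^2-|a'-a_t|^2}{2h}+\frac h2|g_t|^2 .$$
Summing over $t$ and using (3.2), we obtain
$$\sup_{|a'-a|\le d}W_\omega(a')\le e^{\Lambda d/2}\prod_te^{\varphi_t(a_{t-1})}.$$
Both $a_{t-1}$ and $z_{t-1}$ depend only on the first $t-1$ steps, so the product integrates to $1$. Taking $d=j/\Lambda$ and summing over shells gives
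$$\int_{\Omega_T}\overline W_\omega(a)\,d\omega\le\sum_{j\ge1}e^{1-j}e^{j/2}<5.\qquad\square$$

To return to functions of $x$, put
$$\mathcal JF(x)=\int F(cx+sv,\ sx-cv)\,\mu(dv).$$
This operator sends $f(ca+sb)$ to $f(x)$. It sends each term of Lemma 3.2 to a modulation of a smoothed function.

**Lemma 3.4.** *Let $\xi_\omega=\Im\zeta_\omega$. There is $G_\omega\in L^4(\mu)$ such that*
$$\mathcal J\big[W_\omega(a)e_{\zeta_\omega}(b)\big]=e_{i\xi_\omega/s}\,P_cG_\omega$$
*and the following bounds hold.*

*(a) For $|y|\le B$, $\ \int|G_\omega|^2\,\overline W_\omega^{-1}\,d\mu_y\le e^L\int\overline W_\omega\,d\mu_y$.*

*(b) $\|P_sG_\omega\|_{\mathcal A}\le e^{CB^2L}\,\overline W_\omega(0)$.*

*Proof.* Drop the index $\omega$. Write $\zeta=r+i\xi$ and $u=sr/c$, so that $|u|\le2s|r|$. For $(a,b)=(cx+sv,sx-cv)$ we have $b=(x-ca)/s=(sa-v)/c$. Hence
$$e_\zeta(b)=e^{-2|r|^2}\,e^{i\langle\xi,x\rangle/s}\,e^{\langle u-ic\xi/s,\,a\rangle}\,e^{-\langle r,v\rangle/c}.$$
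Absorb the last factor by translating $v$ by $-r/c$. This gives the stated identity with
$$G(a)=\kappa\,e^{\langle u-ic\xi/s,\,a\rangle}\,W(a-u),\qquad|\kappa|=e^{-2|r|^2+|r|^2/(2c^2)-|u|^2}\le e^{-|r|^2}.$$

*Bound (a).* We use the Lipschitz property of $\log\overline W$, once before and once after a Gaussian translation by $2u$:
$$\begin{aligned}\int\frac{|G|^2}{\overline W}\,d\mu_y&\le e^{-2|r|^2+2\Lambda|u|}\int e^{2\langle u,a\rangle}\,\overline W(a)\,\mu_y(da)\\&\le e^{-2|r|^2+2|u|^2+(4\Lambda+2B)|u|}\int\overline W\,d\mu_y .\end{aligned}$$
The last exponent is at most $-|r|^2+36\eta\sqrt L\,|r|\le L$.

*Bound (b).* Let $a^*$ maximize $W(a)e^{-|a|^2/8}$, and let $Q$ be the maximum. Then $Q\le e^{2\Lambda^2}\overline W(0)$. The vector $g=\nabla\log W(a^*)$ equals $a^*/4$ and satisfies $|g|\le2BL$. Therefore
$$W=Q\,e_g\prod_tR_t,\qquad R_t(a)=\exp\big(\varphi_t(a)-\varphi_t(a^*)-\langle\nabla\varphi_t(a^*),a-a^*\rangle\big)\le1 .$$

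By (3.2), $R_t(a+sb)=R_t(a)\,h_\nu(b)$, where $\nu$ is the law of
$$cs\big(y-f(ca^*+4s\Re z_{t-1})\big),\qquad y\sim\pi_{ca+4s\Re z_{t-1}}.$$
This law is supported in the ball of radius $2sB=2^{-8}$. Lemma 3.1 gives $\|R_t(a+s\,\cdot)\|_{\mathcal A}\le2$ for every $a$. Since
$$R_t(a+s\,\cdot)\,e_z=U_z\big[R_t(a+4s\Re z+s\,\cdot)\big],$$
multiplication by $R_t(a+s\,\cdot)$ has norm at most $2$ on $\mathcal A$.

Put $z'=g+u-ic\xi/s$, so that $s|z'|\le2L$ and
$$G(a)=\kappa\,Q\,e^{-2|g|^2-\langle g,u\rangle}\,e^{\langle z',a\rangle}\prod_tR_t(a-u).$$
We have $P_sG(b)=\int G(ca+sb)\,\mu(da)$ and $e^{s\langle z',b\rangle}=e^{2s^2|g+u|^2}e_{sz'}(b)$. Minkowski's inequality yields
$$\|P_sG\|_{\mathcal A}\le Q\,2^L(1+2L)^4\exp\Big(-|r|^2-2|g|^2-\langle g,u\rangle+\big(\tfrac{c^2}2+2s^2\big)|g+u|^2\Big).$$
As $c^2/2+2s^2\le0.6$, the exponent is at most $-|r|^2-0.3|g|^2+1.7|u|^2\le0$. $\square$

It remains to truncate the Hermite expansions. We use a holomorphic filter, which preserves the localization expressed by Lemma 3.4(a). The proof uses the conjugation method of Combes and Thomas [4].

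**Lemma 3.5.** *There are numbers $\chi_j\in[0,1]$ with the following properties.*

*(a) $\sum_j\chi_j\,(44/s)^j\le\exp\big(CB^2\log^3(2B)\,L\big)$.*

*(b) The operator $\Delta=\sum_jc^j(1-\chi_j)\Pi_j$ satisfies*
$$\|e^\psi\Delta G\|_2\le Ce^{-3L}\|e^\psi G\|_2$$
*for every $G\in L^2(\mu)$ and every real $\Lambda$-Lipschitz function $\psi$.*

*Proof.* For a small absolute constant $\delta>0$, define the even entire functions
$$q(\tau)=\exp\Big(-\delta\cosh\frac{\tau}{2\Lambda}\Big),\qquad\chi=\sum_{l=L}^{2L-1}\binom{2L-1}lq^l(1-q)^{2L-1-l},\qquad\Phi(\tau)=c^{\tau^2}\big(1-\chi(\tau)\big).$$
Set $\chi_j=\chi(\sqrt j)$, so that $\Delta=\Phi(\sqrt{\mathsf N})$.

Write $\sigma=\Re\tau/(2\Lambda)$. On the strip $|\Im\tau|\le2\Lambda$, the hyperbolic cosine has positive real part. There $|q|\le1$ and $|1-q|\le\min(2,\delta e^{|\sigma|})$. The function $1-\chi$ is the complementary binomial sum, and each of its terms contains $(1-q)^L$. Hence $|1-\chi|\le(8\delta e^{|\sigma|})^L$.

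Since $s^2/2\le-\log c\le s^2$ and $4\Lambda^2s^2=64\eta^2L$, we can fix $\delta$ so small that on the strip
$$|\Phi(\tau)|\le\exp\Big(L\big(64\eta^2-32\eta^2\sigma^2+|\sigma|+\log8\delta\big)\Big)\le e^{-3L-\eta^2\sigma^2}. \tag{3.3}$$

*Bound (a).* On the real axis, $0\le\chi\le\min(1,(4q)^L)$. Write $j=64B^2L\sigma^2$ with $\sigma\ge0$, and put $\Gamma=64B^2\log(88/s)$. Then
$$\chi_j\,(88/s)^j\le4^L\exp\big(L(\Gamma\sigma^2-\delta\cosh\sigma)\big)\le\exp\big(CL\,\Gamma\log^2\Gamma\big),$$
because $\Gamma\sigma^2\le\delta\cosh\sigma$ for $\sigma\ge C\log\Gamma$. Multiply by $2^{-j}$ and sum.

*Bound (b).* By truncating $\psi$ and passing to the limit, we may assume that $\psi$ is bounded. Let $\Im\tau=-2\Lambda$ and $v=e^\psi(\mathsf N-\tau^2)^{-1}G$, with $G$ scaled so that $\|v\|_2=1$. Testing the resolvent equation against $e^\psi\bar v$ gives $\int e^\psi G\bar v\,d\mu=w-\tau^2$, where
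$$w=\|\nabla v\|_2^2-\|v\nabla\psi\|_2^2+2i\,\Im\int\bar v\,\langle\nabla v,\nabla\psi\rangle\,d\mu .$$
Thus $(\Im w)^2\le4\Lambda^2\|\nabla v\|_2^2\le4\Lambda^2(\Re w+\Lambda^2)$. This says that $w=\tau_0^2$ for some $\tau_0$ with $|\Im\tau_0|\le\Lambda$. Hence $|w-\tau^2|=|\tau_0-\tau||\tau_0+\tau|\ge\Lambda^2$, and therefore
$$\|e^\psi(\mathsf N-\tau^2)^{-1}G\|_2\le\Lambda^{-2}\|e^\psi G\|_2 .$$
Cauchy's formula on the strip and the evenness of $\Phi$ give
$$\Delta=\frac1{\pi i}\int_{\Im\tau=-2\Lambda}\tau\,\Phi(\tau)\,(\tau^2-\mathsf N)^{-1}\,d\tau .$$
By (3.3), $\int|\tau\Phi(\tau)|\,|d\tau|\le C\Lambda^2e^{-3L}$. This proves (b). $\square$

We can now prove the approximation bound.

**Theorem 3.6.** *Let $\pi$ be any probability measure on the ball of radius $B$ in $\mathbb R^D$, and let $m\ge1$. There are $m$ landmarks in the span of $\operatorname{supp}\pi$ such that, for all sufficiently small $\gamma$,*
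$$\inf_{g\in\widetilde{\mathcal G}_m}\|f_\pi-g\|_*^2\le\begin{cases}CB^2\,m^{-1},&B\le2^{-9},\\[2pt] CB^2\,m^{-c_0/(B^2\log^3(2B))},&B\ge1.\end{cases}$$
*For $2^{-9}<B<1$, the bound for $B=1$ applies.*

*Proof.* The function $f_\pi$ takes values in $V=\operatorname{span}(\operatorname{supp}\pi)$ and depends only on the projection of $x$ onto $V$. We therefore work in $V$ and apply Lemma 2.2 at the end.

Suppose $B\le2^{-9}$. Let $\nu_y$ be the law of $y'-y$ for $y'\sim\pi_0$. Then $f_\pi=\int y\,h_{\nu_y}\,\pi_0(dy)$, so $\|f_\pi\|_{\mathcal A}\le2B$ by Lemma 3.1. Lemma 2.2 and (2.1) give the first bound.

Now let $B\ge1$. By Lemma 2.3, $f_\pi$ is an $L^4$ limit of denoisers of finitely supported priors in $\operatorname{supp}\pi$. We may thus impose Assumption 1. Define
$$f_L=\sum_{T=1}^L\int_{\Omega_T}\beta_\omega\,e_{i\xi_\omega/s}\sum_jc^j\chi_j\,\Pi_jG_\omega\,d\omega .$$
Since $\Pi_jG_\omega=s^{-j}\Pi_jP_sG_\omega$, Lemmas 2.1 and 3.4(b) give
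$$\|\Pi_jG_\omega\|_{\mathcal A}\le(44/s)^j\,e^{CB^2L}\,\overline W_\omega(0).$$
By (2.2), multiplication by $e_{i\xi_\omega/s}$ costs a factor of at most $(1+L/s)^4$. Lemmas 3.3 and 3.5(a) then yield
$$\|f_L\|_{\mathcal A}\le\exp\big(CB^2\log^3(2B)\,L\big). \tag{3.4}$$

Fix $|y|\le B$. By Lemmas 3.2 and 3.4,
$$\|f-f_L\|_{L^2(\mu_y)}\le\underbrace{\|\mathcal J\operatorname{Rem}\|_{L^2(\mu_y)}}_{I_1}+\underbrace{\sum_{T=1}^L\Big\|\int_{\Omega_T}\beta_\omega\,e_{i\xi_\omega/s}\,\Delta G_\omega\,d\omega\Big\|_{L^2(\mu_y)}}_{I_2}.$$

*Term $I_1$.* If $x\sim\mu_y$ and $v\sim\mu$ are independent, then $cx+sv\sim\mu_{cy}$ and $sx-cv\sim\mu_{sy}$ are independent. By Jensen's inequality,
$$I_1\le\sup_a\|\operatorname{Rem}(a,\cdot)\|_{L^2(\mu_{sy})}\le e^{\eta^2/4}B\,64^{-L}.$$

*Term $I_2$.* Cauchy–Schwarz and Lemma 3.3 give, pointwise in $x$,
$$\Big(\int_{\Omega_T}|\Delta G_\omega|\,d\omega\Big)^2\le5\int_{\Omega_T}\frac{|\Delta G_\omega|^2}{\overline W_\omega}\,d\omega .$$
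The function $\psi=\frac12\log(\ell_y/\overline W_\omega)$ is $\Lambda$-Lipschitz. Lemmas 3.5(b) and 3.4(a) therefore give
$$\int\frac{|\Delta G_\omega|^2}{\overline W_\omega}\,d\mu_y\le Ce^{-6L}\int\frac{|G_\omega|^2}{\overline W_\omega}\,d\mu_y\le Ce^{-5L}\int\overline W_\omega\,d\mu_y .$$
Integrate over $\omega$ and use Lemma 3.3 again. Summing the bounds on $|\beta_\omega|$ over $T$ gives $I_2\le CBe^{-2L}$.

Thus $\|f-\Re f_L\|_*\le CBe^{-2L}$. Apply Lemma 2.2 to $f_L$. By (2.1) and (3.4), we obtain $g\in\widetilde{\mathcal G}_m$ with
$$\|f-g\|_*\le CBe^{-2L}+e^{KL}m^{-1/2},\qquad K=CB^2\log^3(2B).$$
Choose $L=\lfloor\log m/(2K+4)\rfloor$, and take $g=0$ if this is zero. In both cases $\|f-g\|_*^2\le CB^2m^{-2/(K+2)}$. $\square$

**Corollary 3.7.** *Let $\alpha=\alpha(B)>0$ be the exponent in Theorem 3.6. For every $D$ and $\pi$, the estimator of Section 2.2 satisfies*
$$\mathbb E\|\widehat f_m-f_\pi\|^2_{L^2(\rho_X)}\le C_B\Big(m^{-\alpha}+\frac mn\Big).$$
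*The choice $m=\lceil n^{1/(1+\alpha)}\rceil$ gives the rate $n^{-\alpha/(1+\alpha)}$.*

*Proof.* Apply Theorem 3.6 to $\widehat\pi$, whose support spans $\widetilde Y$. By (2.1) and Lemma 2.3, the expected squared $L^2(\rho_X)$-distance from $f_\pi$ to the selected space is at most $C_B(m^{-\alpha}+1/n)$. Now use Proposition 1. $\square$

**Remark 1.** Theorem 3.6 extends to noisy deblurring and tomography, $x=Hy+\varepsilon$, with $|Hy|\le B$ and $y$ in a Hilbert ball of radius $M'$. Take $\pi$ to be the law of $Hy$. In the posterior mean being expanded, replace the integrand $y$ by $\mathbb E[y\mid Hy]$. The weights $W_\omega$ and their estimates are unchanged, and the prefactor $B^2$ becomes $M'^2$.

**Remark 2.** These results count landmarks. The selection uses the noise level, and we make no claim about its running time. The constants are not optimized, and small bandwidths can lead to large coefficients.

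## 4. LOWER BOUNDS

We examine two denoising problems. The first limits every choice of landmarks, and the second limits uniform subsampling.

### 4.1. Sparse signals and arbitrary landmarks

Let $v_0,\dots,v_N$ be orthonormal, and let $\pi$ be uniform on $\{\pm Bv_j\}$. With $u_j=\langle x,v_j\rangle$,
$$\langle f_\pi(x),v_j\rangle=\frac{B\sinh Bu_j}{\sum_{l=0}^N\cosh Bu_l},\qquad M\ge e^{-B^2/2}. \tag{4.1}$$
It therefore suffices to prove lower bounds in $L^2(\mu)$. For the second bound below we split the variables and bound a matrix rank, as is done for shallow product networks in [10].

**Theorem 4.1.** *For every $B>0$ and $m\ge1$, $\mathcal E_m(B)\ge c_B/m$. If $B\ge4$, then also*
$$\mathcal E_m(B)\ge e^{-CB^2}\,m^{-C/B^2}.$$
*Both bounds remain true if each landmark has its own bandwidth.*

*Proof.* *The first bound.* Take $N+1=2m$. The components in (4.1) are orthogonal in $L^2(\mu)$ and have equal norms. Let $u$ be standard normal. By Jensen's inequality, each squared norm is at least
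$$B^2\,\mathbb E\frac{\sinh^2Bu}{(\cosh Bu+2me^{B^2/2})^2}\ge\frac{c_B}{m^2}.$$
An expansion with $m$ landmarks takes values in a subspace of dimension at most $m$. Its squared error is thus at least $(2m-m)c_B/m^2$.

*Reduction to a rank bound.* Let $B\ge4$ and $D=2N+1$, with coordinates $(x_0,\mathbf x,\mathbf x')$. Choose the $v_j$ so that $u_0=x_0$ and $u_j=(x_j+x_j')/\sqrt2$. Put $u_j'=(x_j-x_j')/\sqrt2$. Under $\mu$, all these variables are independent standard normals.

Fix $x_0=a\in[B/2-1/B,\ B/2]$. Every Gaussian kernel section is a product of a function of $\mathbf x$ and a function of $\mathbf x'$. The $v_0$-component of an expansion is therefore an integral kernel of rank at most $m$ in $(\mathbf x,\mathbf x')$. The $v_0$-component of $f_\pi$ is $B\tanh(Ba)\,F$, where
$$F(\mathbf x,\mathbf x')=\int_0^\infty e^{-t}\prod_{j=1}^N\phi_t(u_j)\,dt,\qquad\phi_t(u)=\exp\Big(-t\,\frac{\cosh Bu}{\cosh Ba}\Big).$$
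We bound the Hilbert–Schmidt distance from $F$ to the operators of rank at most $m$ on Gaussian $L^2(\mathbb R^N)$.

The kernel $F$ is invariant under each flip $(x_j,x_j')\mapsto(-x_j,-x_j')$. Its operator is thus block diagonal with respect to parity. For $S\subseteq\{1,\dots,N\}$, the block on functions odd in the variables in $S$ and even in the others has kernel
$$F_S=\int_0^\infty e^{-t}\prod_{j\in S}\frac{\phi_t(u_j)-\phi_t(u_j')}2\prod_{j\notin S}\frac{\phi_t(u_j)+\phi_t(u_j')}2\,dt .$$
The sign of each factor does not depend on $t$. We may therefore bound $|F_S|$ below by integrating only over $t\in[1,2]$.

*Odd factors.* Put $b=B/2+1/B$ and $p=\mathbb P(|u|\ge b)\le e^{-B^2/8}$. The event $\{|u_j|\ge b,\ |u_j'|\le1\}$ has probability at least $p/2$. On this event $\phi_t(u_j')\ge e^{-t}$ and $\phi_t(u_j)\le e^{-t\cosh1}$. For $t\in[1,2]$, the odd factor then has modulus at least $1/40$.

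*Even factors.* For $t\le2$ we have $\phi_t\ge\phi_2$. Since $b-a\le2/B$,
$$1-\phi_2(u)\le C\min\big(1,e^{B(|u|-b)}\big).$$
Moreover, by the standard lower bound on Gaussian tails,
$$\mathbb E\big[e^{B(|u|-b)};\,|u|\le b\big]\le\frac{Ce^{-b^2/2}}{B-b}\le Cp .$$
Thus $\mathbb E\phi_2(u)\ge1-Cp$. We also have $\mathbb E\phi_2(u)\ge e^{-2}/2$. Together these give $\mathbb E\phi_2(u)\ge e^{-Cp}$.

*Combining the bounds.* Let $q$ be the least integer with $p^{-q}\ge2m$, and take $N=q\lceil1/p\rceil$. Neither number depends on $a$. For $|S|=q$, independence gives
$$\|F_S\|_2^2\ge(e^{-1}-e^{-2})^2\Big(\frac p{3200}\Big)^qe^{-CpN}\ge p^qe^{-Cq}.$$
There are $\binom Nq\ge p^{-q}$ such blocks. By the Eckart–Young theorem, a best approximation of rank $m$ can be chosen to act on at most $m$ blocks. Its squared error is therefore at least
$$(p^{-q}-m)\,p^qe^{-Cq}\ge\tfrac12e^{-Cq}\ge c_0\,m^{-C/B^2},$$
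since $q\le1+8\log(2m)/B^2$.

Finally, $B\tanh(Ba)\ge1$, and the range of $a$ has Gaussian measure at least $e^{-B^2/8}/(3B)$. Integrating over $a$ and using (4.1) proves the second bound. $\square$

**Remark 3.** For $\gamma=1/2$ and $m$ clean samples,
$$f_{\widehat\pi}(x)=\frac{\sum_jy_j\,k(x,y_j)}{\sum_jk(x,y_j)}.$$
By Lemma 2.3, this quotient has expected excess risk at most $C_B/m$ for every $B$. The slow exponent in Theorem 4.1 is therefore a property of linear kernel expansions. Theorems 3.6 and 4.1 show that doing without the division raises the worst-case number of landmarks to a power between $c_0B^2$ and $CB^2\log^3(2B)$. We do not know whether the logarithmic factor is necessary.

### 4.2. Two signals and uniform subsampling

The last result adapts the dimension count of [9] to landmarks drawn from the noisy inputs. See [18] for related denoising barriers. It includes full kernel ridge regression as the case $m=n$.

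**Proposition 2.** *Fix $B>0$ and an integer $r\ge1$. Let $\pi$ be uniform on $\{\pm Bv\}$ for a unit vector $v\in\mathbb R^D$, and draw $m\le D^r$ landmarks independently from $\rho_X$. There is $c_{B,r}>0$ such that, with probability tending to one as $D\to\infty$,*
$$\inf_{\gamma>0}\ \inf_{g\in\widetilde{\mathcal G}_m}\|g-f_\pi\|^2_{L^2(\rho_X)}\ge c_{B,r}.$$

*Proof.* Here $M(x)=e^{-B^2/2}\cosh(B\langle v,x\rangle)\ge e^{-B^2/2}$, so we again work in $L^2(\mu)$. With probability $1-o(1)$, all landmarks lie in $\{M\le D^{1/4}\}$. Conditioned on this, they can be generated by rejection sampling from $\mu$ with acceptance probability at least $D^{-1/4}/2$. We may thus couple them so that, with probability $1-o(1)$, they are among $m'=\lceil D^{r+1/2}\rceil$ independent draws $t_j$ from $\mu$.

Let $\mathcal H_l$ be the space of spherical harmonics of degree $l$. Let $V_l\subseteq\mathcal H_l$ be the span of the zonal harmonics with poles $t_j/|t_j|$. On every sphere centered at the origin, the degree-$l$ part of $\langle g,v\rangle$ lies in $V_l$, whatever the bandwidth and coefficients.

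The law of $V_l$ is rotation invariant. By Schur's lemma, the expected projection onto $V_l$ is at most $m'/\dim\mathcal H_l$ times the identity. This ratio is $O(D^{-1/2})$, uniformly in $l>r$.

Let $F=B\tanh(B\langle v,x\rangle)$, and let $F_{>r}$ be its part of degree above $r$ on each sphere. By Markov's inequality, with probability $1-o(1)$ every $g$ satisfies
$$\|F-\langle g,v\rangle\|_2^2\ge\|F_{>r}\|_2^2-o(1).$$

On each sphere, $F-F_{>r}$ is a polynomial of degree at most $r$ in $u=\langle v,x\rangle$. The radius lies in $[\sqrt D/2,2\sqrt D]$ with probability $1-o(1)$. For such radii and large $D$, the conditional density of $u$ is at least $c_0$ on $[-1,1]$. Hence $\|F_{>r}\|_2^2$ is at least a constant times the squared $L^2[-1,1]$-distance from $B\tanh(Bu)$ to the polynomials of degree at most $r$. This distance is positive and does not depend on $D$. $\square$

## References

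[1] W. Alghamdi and F. P. Calmon. Polynomial approximations of conditional expectations in scalar Gaussian channels. arXiv:2102.05970, 2021.

[2] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 39, 1993.

[3] F. Cole and Y. Lu. Score-based generative models break the curse of dimensionality in learning a family of sub-Gaussian probability distributions. *ICLR*, 2024.

[4] J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 34, 1973.

[5] T. A. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.*, 43, 2002.

[6] H. G. Feichtinger. On a new Segal algebra. *Monatsh. Math.*, 92, 1981.

[7] J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. System Sci.*, 64, 2002.

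[8] K. Gatmiry, J. Kelner and H. Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869, 2024.

[9] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 49, 2021.

[10] N. Cohen, O. Sharir and A. Shashua. On the expressive power of deep learning: a tensor analysis. *COLT*, 2016.

[11] N. Gupta, V. Silmana and S. Sivananthan. Scalable operator learning via Nyström approximation with denoising applications. arXiv:2606.26652, 2026.

[12] F. Liu, Y. Yang and W. Zhu. Diffusion score estimation with shallow neural networks: regularity, approximation, and finite-sample rates. arXiv:2610.27206, 2026.

[13] Y. Mansour. An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution. *J. Comput. System Sci.*, 50, 1995.

[14] J. Mourtada, T. Vaškevičius and N. Zhivotovskiy. Distribution-free robust linear regression. *Math. Stat. Learn.*, 4, 2021.

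[15] A. B. J. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[16] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[17] A. Rudi, R. Camoriano and L. Rosasco. Less is more: Nyström computational regularization. *NeurIPS*, 2015.

[18] R. Wang. Denoising is Stein: moment access and a resource hierarchy for learning hidden structure in diffusion models. arXiv:2611.04043, 2026.

[19] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
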